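# Among Power Losses, Only Least Squares Gives the Uni-Dimensional Similarities Problem a Single Exponential Dynamic Programming Formulation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ritchey and Thompson replaced least squares by least absolute value in the problem of fitting $m$ points on a line to measured distances, and noted that it can be solved with one linear program per ordering. For least squares with equal weights, a dynamic program with about $2^m$ states evaluates all the orderings. We prove that this saving does not survive a change of loss.

Take the loss $|t|^p$ with $1\le p<\infty$ and $p\ne2$, or any nonquadratic even convex loss that meets a smoothness condition. Consider additive dynamic programs that keep all nearly optimal orderings at their correct cost and underprice no ordering, up to an inverse polynomial tolerance. On certain equally weighted metric instances, every such program needs $m^{\Omega(m)}$ states. The same holds for least squares with weights within $1/m$ of one. No complexity hypothesis is used. For efficiently computable losses, the construction also reduces 3-coloring of degree four graphs on $\Theta(m\log m)$ nodes to $2^{O(m)}$ instances with $m$ points.

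Keywords: Uni-dimensional scaling, Least absolute value, Dynamic programming, Lower bounds

## 1. Problem Description

We are given $m$ attributes, distances $d_{ij}\ge0$, weights $w_{ij}>0$ and a loss $\varphi$. We seek real locations $z_i$ that minimize

$$W(z)=\sum_{i<j}w_{ij}\,\varphi\big(d_{ij}-|z_j-z_i|\big).\tag{1}$$

All weights equal one unless stated otherwise. The loss is assumed to be *regular*: it is even, convex and nonconstant, $\varphi(0)=0$, it is infinitely differentiable on $(0,\infty)$, and $\varphi''(t)\le t^{-O(1)}$ for small $t>0$. Every $|t|^p$ with $1\le p<\infty$ is regular. Constants may depend on $\varphi$. An instance is *tame* if its distances satisfy the triangle inequality and its data are ratios of integers of magnitude $m^{O(1)}$.

An ordering $\pi$ gives the attributes distinct ranks $\pi(i)\in\{1,\dots,m\}$. Its value is

$$V(\pi)=\min_{z\in\mathbb R^m}\ \sum_{\pi(i)<\pi(j)}w_{ij}\,\varphi\big(d_{ij}-(z_j-z_i)\big).\tag{P}$$

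The sum in (P) is at least $W(z)$, with equality when $\pi$ sorts $z$. Hence $\min V=\min W$. For $\varphi=|t|$, (P) is the linear program of Ritchey and Thompson, 1990, who regard solving it $m!/2$ times as very inefficient. For $\varphi=t^2$ the enumeration can be replaced by a recursion over subsets, see Defays, 1978, and Hubert and Arabie, 1986. We ask which other losses permit such a saving.

We use a broad notion of recursion, in the spirit of Martin, et al., 1990. A *dynamic program* has a finite list of states and a finite set of rules with real costs. A rule replaces a state either by one or two earlier states, or by one decision "attribute $i$ has rank $a$." A *derivation* is a tree obtained by applying rules, starting from the last state, until only decisions remain. Its cost is the sum of the costs of the rules applied. In every derivation, each attribute must occur in exactly one decision and the decisions must form an ordering. States, rules and costs may depend on the instance in any way.

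Let $R(\pi)$ be the least cost of a derivation of $\pi$, or $\infty$ if there is none. The program is an *exact formulation* if $R=V$. It has *tolerance* $\tau$ if

(a) $R(\pi)\ge V(\pi)-\tau$ for every $\pi$, and

(b) $R(\pi)\le V(\pi)+\tau$ whenever $V(\pi)\le\min V+\tau$.

An exact formulation has every tolerance. Condition (b) lets a program discard all orderings that are not nearly optimal.

The theorem of Section 6 shows that, for every nonquadratic regular loss, some tame instances need $m^{\Omega(m)}$ states at an inverse polynomial tolerance. Enumeration uses $m^{O(m)}$. We know of no earlier bound of this order for the equally weighted problem. Its NP-hardness holds for both $|t|$ and $t^2$ (Cayton and Dasgupta, 2006), and so does not separate them. For approximation algorithms see Dhamdhere, 2004, and Anderson, et al., 2025.

## 2. A Preliminary Result

Let $\psi=\varphi'$ away from zero, and put $\psi(0)=0$. Then $\psi$ is an odd, nondecreasing subgradient of $\varphi$.

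LEMMA 1. If all distances equal $D>0$, then for every $\pi$ the locations $z_i=2D\pi(i)/m$ solve (P).

PROOF. At these locations, a pair whose ranks differ by $t$ has residual $r_t=D(1-2t/m)$, and $r_{m-t}=-r_t$. We claim that

$$\sum_{\pi(i)<\pi(j)}\psi\big(r_{\pi(j)-\pi(i)}\big)(y_j-y_i)=0\quad\text{for all }y\in\mathbb R^m.\tag{2}$$

Indeed, the variable of rank $a$ has coefficient

$$\sum_{t=1}^{a-1}\psi(r_t)-\sum_{t=1}^{m-a}\psi(r_t)=\sum_{t=1}^{m-1}\psi(r_t)=0.$$

Thus zero is a subgradient of the convex objective of (P), completing the proof.

Remark 1. Equal spacing is familiar in the least squares case, see de Leeuw and Stoop, 1984. With equal distances, all orderings have the same value, which we call $W_0$.

## 3. Nearly Equal Data

Call $F:[0,1]\to\mathbb R$ *curved* if it is nondecreasing, is infinitely differentiable on some interval $[0,\theta]$ with $\theta>0$, and has $F(0)=0$, $F'(0)=1$ and $F''(0)\ne0$. Put $K(t)=mF(|t|/m)$. An *arrangement cost* is a function

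$$A(\pi)=c_0+\sum_{i<j}c_{ij}K\big(\pi(i)-\pi(j)\big).\tag{3}$$

LEMMA 2. Suppose that either

(a) $\varphi'''$ is not identically zero on $(0,\infty)$, or

(b) $\varphi=t^2$ and weights in $[1-1/m,\,1+1/m]$ are allowed.

Then there is a curved $F$ with the following property. Let $m$ be odd, and let the coefficients in (3) be ratios of integers of magnitude $m^{O(1)}$. Then there are a tame instance and numbers $T$ and $\mu\ge m^{-O(1)}$ such that

$$|V(\pi)-T-\mu A(\pi)|\le\mu\quad\text{for all }\pi.$$

PROOF. (a) Choose a rational $D>0$ with $\varphi'''(D)\ne0$. Since $\varphi''\ge0$, this forces $\varphi''(D)>0$. The function

$$F(x)=\frac{\varphi'(D)-\psi(D-2Dx)}{2D\varphi''(D)}$$

is curved. Set $d_{ij}=D-\varepsilon c_{ij}$. Bound each term of (P) below by its tangent at the residual of Lemma 1. By (2),

$$V(\pi)\ge W_0-\varepsilon\sum_{i<j}c_{ij}\,\psi\big(r_{|\pi(i)-\pi(j)|}\big)=T+\mu A(\pi),$$

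where $\mu=2D\varphi''(D)\varepsilon/m$ and $T$ does not depend on $\pi$.

Since $m$ is odd, $|r_t|\ge D/m$. If all $\varepsilon|c_{ij}|\le D/(2m)$, Taylor's theorem shows that the locations of Lemma 1 exceed this lower bound by at most $\varepsilon^2m^{O(1)}$. The excess is at most $\mu$ when $\varepsilon$ is a sufficiently large power of $1/m$.

(b) Take $F(x)=x-x^2/3$, $w_{ij}=1-\varepsilon c_{ij}$ and $d_{ij}=(1-3\varepsilon c_{ij})/w_{ij}$. Apart from a constant,

$$w_{ij}(d_{ij}-x)^2=(1-x)^2+\varepsilon c_{ij}(6x-x^2).$$

For a pair whose ranks differ by $t$, write $z_j-z_i=2t/m+\delta_{ij}$. By (2) with $D=1$, the objective of (P) is

$$T+\mu A(\pi)+\sum\big[w_{ij}\delta_{ij}^2+\varepsilon c_{ij}(6-4t/m)\delta_{ij}\big],\qquad\mu=12\varepsilon/m.$$

Each bracket vanishes at equal spacing, and is at least $-18\varepsilon^2c_{ij}^2$ when $w_{ij}\ge1/2$. Choose $\varepsilon$ as before.

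In both cases the distances are within a factor two of one another, so the instance is tame.

Remark 2. For equally weighted least squares, the formula in (a) gives $F(x)=x$, which is not curved. For $|t|$ the formula is undefined, and we use the next section instead.

## 4. Graphical Interpretation

Let $\varphi=|t|$ and $m=2n$, and fix $D>0$. Borrowing the language of tensegrity frameworks, call a pair a *cable* if $d_{ij}<D$ and a *strut* if $d_{ij}>D$. The *violation* $v_{ij}$ is $\max(0,|z_i-z_j|-d_{ij})$ for a cable, $\max(0,d_{ij}-|z_i-z_j|)$ for a strut, and zero if $d_{ij}=D$.

A configuration is *paired* if its locations are $x_1,\dots,x_n,x_1+D,\dots,x_n+D$, with all $x_i$ in an interval of length $D$.

LEMMA 3. Let $T_0=n(n-1)D-\sum_{i<j}|d_{ij}-D|$. Then

$$W(z)\ge T_0+2\sum_{i<j}\min\big(v_{ij},|d_{ij}-D|\big),\tag{4}$$

with equality for paired configurations.

PROOF. Put $x=|z_i-z_j|$. Checking the three ranges of $x$ determined by $d_{ij}$ and $D$ gives

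$$|d_{ij}-x|=|D-x|-|d_{ij}-D|+2\min\big(v_{ij},|d_{ij}-D|\big).$$

In a paired configuration, the four terms $|D-x|$ between $\{x_i,x_i+D\}$ and $\{x_j,x_j+D\}$ add to $2D$. So all such terms add to $n(n-1)D$. The equally spaced configuration is paired, and by Lemma 1 no configuration has a smaller sum. This completes the proof.

Remark 3. Ritchey and Thompson remove a pair from the objective by giving it weight zero. By Lemma 3, giving it distance $D$ serves the same purpose on paired configurations.

## 5. The Diagonal Placement Problem

Consider a $k\times k$ board. A *diagonal* consists of the cells $(a,b)$ with a fixed value of $b-a$. There are $k^2$ tokens, each with a nonempty list of cells on one diagonal. Some pairs of tokens are declared *row pairs* and some *column pairs*. Two tokens with the same diagonal always form a row pair.

A *placement* puts each token on a cell of its list so that no row pair shares a row and no column pair shares a column. It necessarily fills the board.

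A *constraint system* consists of a graph with $\nu$ nodes, all of degree between one and four, an alphabet of fixed size $Q\ge2$, and a set of permitted pairs of letters for each edge. An *incidence* is a node together with an edge at that node. We view a solution as giving letters to the incidences, subject to two kinds of conditions: incidences at one node agree, and the two incidences of an edge form a permitted pair.

The closest earlier work compresses $\nu$ variables into $O(\nu/\log\nu)$ objects for other problems. Socała, 2016, does this for channel assignment, using exponentially large separations. Cygan, et al., 2017, do it for subgraph isomorphism and general quadratic assignment. We take from the latter the ideas of grouping by greedy coloring and of guessing how often each value is used.

LEMMA 4. From a constraint system one can construct, in time $2^{O(k^2)}$, a family of $2^{O(k^2)}$ placement problems with $k^2\log k=\Theta(\nu)$. The incidences are distributed among the cells, at most $B=O(\log k)$ to a cell. Each token carries a word of $B$ letters, whose initial letters it gives to the incidences of the cell it occupies. Every placement yields a solution in this way, and every solution comes from a placement of some problem in the family.

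PROOF. Let $B=\lfloor\frac13\log_Qk\rfloor$ and $q=Q^B\le k^{1/3}$. Take the least $k$ with $8\lceil\nu/k\rceil<k(B-1)$.

Assign the nodes to rows, at most $\lceil\nu/k\rceil$ to each. Then assign the edges to columns one at a time. An incidence lies in the row of its node and the column of its edge. In any row, fewer than $k/2$ cells can hold $B-1$ or more incidences. So each new edge has a column that avoids such cells in the rows of both its ends. No cell then receives more than $B$ incidences.

Call two distinct cells *linked* if a condition involves an incidence from each. Linked cells share a row or a column, and so lie on different diagonals. A cell is linked to at most $4B$ others. We divide each diagonal into *groups* of at most $q$ cells so that the following holds.

(∗) If $u,v$ are linked and $t\ne0$, then $u+(t,t)$ is not in the group of $u$, or $v+(t,t)$ is not in the group of $v$.

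Treat the diagonals in turn. On the current one, draw an arc from $u$ to the cell $u+(t,t)$, $t\ne0$, whenever $u$ is linked to an already grouped cell $v$ whose group contains $v+(t,t)$. Outdegrees are at most $4Bq$. Every subgraph therefore has a node of total degree at most $8Bq$, and greedy coloring needs at most $8Bq+1$ colors. Cut each color class into groups of size $q$ and at most one smaller group. This gives (∗), with at most

$$(2k-1)(k/q+8Bq+1)=O(k^2/q)$$

groups in all.

For each group choose a multiset of words, as many as it has cells. There are at most $4^q$ choices per group, and $2^{O(k^2)}$ in all. For each combined choice, create one token per chosen word. Its list consists of the cells of its group whose internal conditions the word satisfies. Discard the choice if a list is empty.

Tokens with the same diagonal are row pairs. In addition, let $u,v$ be linked cells in one row. A token of the group of $u$ and a token of the group of $v$ form a row pair if their words, put on $u$ and $v$, would violate a condition between those cells. Define column pairs likewise.

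By (∗), two such tokens share a row, or a column, exactly when they occupy $u$ and $v$. Placements therefore correspond to the distributions of the chosen words within their groups that satisfy all conditions, completing the proof.

## 6. Conversion of the Diagonal Placement Problem into a Similarities Problem

Suppose an instance has a distinguished attribute $\alpha$ and, for each token $s$, an attribute $i_s$ and a rule that reads a cell from the rank of $i_s$ alone. The instance *encodes* a placement problem, with threshold $T$ and margin $\gamma$, if the following hold.

(E1) $V(\pi)\ge T-\gamma$ for every $\pi$.

(E2) Every placement is read from some $\pi$ with $\pi(\alpha)=1$ and $V(\pi)\le T+\gamma$.

(E3) If $V(\pi)\le T+11\gamma$, then a placement exists. If also $\pi(\alpha)=1$, then the cells read from $\pi$ form a placement.

Throughout this section $k$ is sufficiently large.

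LEMMA 5. Let $\varphi=\kappa t^2+\beta|t|$ with $\kappa\ge0$ and $\beta>0$. Every placement problem is encoded by a tame instance with $m=8k^2+4k$ and $\gamma\ge m^{-O(1)}$. For $\varphi=|t|$, margin zero is valid too.

PROOF. First let $\varphi=|t|$. Put $D=30k$ and $\varepsilon=1/(10m^2)$.

*The instance.* The attributes are divided into *bodies*. A body has a pattern of integers. For each $x$ in the pattern it has attributes $x^-$ and $x^+$, with nominal locations $x$ and $x+D$. Distances within a body are the nominal distances.

One body, the *frame*, has pattern $9,14,\dots,10k+4$. Its intervals $[10a-1,10a+4]$, $1\le a\le k$, are *windows*. The intervals between consecutive windows are *walls*. Let $\alpha$ be its attribute $9^-$.

A token $s$ on the diagonal of $(a,b)$ has a body with pattern $0,3,g,g+3$, where $g=10(k+b-a)$. Its *row interval* is $[0,3]$ and its *column interval* is $[g,g+3]$. Let $i_s$ be its attribute $0^-$.

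Distances between different bodies equal $D$, with two kinds of exceptions. First, each token has four cables of distance $D-1$ to the frame. They join

- the lowest attributes of the two bodies,
- the highest attributes of the two bodies,
- $0^-$ to $9^+$, and
- $3^+$ to $(10k+4)^-$.

Second, certain intervals *conflict*. A token's row interval conflicts with every wall, and with window $a$ if its list has no cell in row $a$. The row intervals of a row pair conflict, as do the column intervals of a column pair. For each conflict between $[x,y]$ and $[x',y']$, set

$$d(x^-,y'^+)=d(x'^-,y^+)=D-\varepsilon.$$

No pair is specified twice. Distances within a body form a line metric with values in $[3,2D-2]$, and all others lie in $[D-1,D]$. Hence the instance is tame. Let $L$ be the number of conflicts, and put $T=T_0+2\varepsilon L$.

*From a placement to locations.* Put the frame at its nominal locations, and translate a token in row $a$ by $10a$. The configuration is paired, $\alpha$ comes first, and only conflict cables are violated. Conflicting intervals are at least one unit apart. So one cable of each conflict has length at most $D-1$, and the other has length greater than $D$. Lemma 3 gives $W=T$, which proves (E2).

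*From locations to a placement.* Suppose $W(z)<T+2\varepsilon$. The sum in (4) is less than $\varepsilon(L+1)\le0.1$. Thus the pairs with $|d_{ij}-D|\ge1$ have total violation below $0.1$.

In each body, consecutive attributes are joined by such cables, and the two extreme attributes by such a strut. The cable distances add to the strut distance. It follows that every attribute is within $0.1$ of its place in a translated, possibly reflected, copy of the body. Reflect and translate $z$ so that the frame's copy is the nominal one.

No token's copy is reflected. Otherwise the cables joining the lowest and the highest attributes would have total length at least $2D$, whereas their total is at most $2D-1.9$. Let $p_s$ be the translation of token $s$.

Consider a conflict between translated intervals $[x,y]$ and $[x',y']$. Its cables have signed lengths within $0.2$ of $D+y'-x$ and $D+y-x'$. Since $(y'-x)+(y-x')\ge6$, one cable has length at least $D$ and contributes $\varepsilon$ to the sum in (4). Hence $W(z)\ge T$, which proves (E1). No conflict can contribute $2\varepsilon$, so

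$$\min(y'-x,\ y-x')<0.2.\tag{5}$$

The last two cables to the frame give $9.7\le p_s\le10k+0.3$. Applying (5) to the walls gives $|p_s-10a|<1.2$ for some row $a$. Applying it to the windows shows that the list of $s$ has a cell $(a,b)$. Its column interval starts within $1.2$ of $10(k+b)$. Two tokens in one row, or one column, have corresponding intervals that overlap by more than $0.6$, so by (5) these intervals do not conflict. We have obtained a placement.

*Reading the ranks.* Let $V(\pi)<T+2\varepsilon$, and let $z$ solve (P). Then $T\le W(z)\le V(\pi)$, so $z$ gives a placement. If $\pi(i)<\pi(j)$ but $z_i>z_j$, that term of (P) exceeds the term of $W$ by $2\min(d_{ij},z_i-z_j)$. Hence $\pi$ agrees with $z$ on all attributes at least $\varepsilon$ apart. In particular, if $\pi(\alpha)=1$, no reflection of $z$ was needed.

Each row holds $k$ tokens. So each interval $[10a-1.3,\,10a+4.3]$, $1\le a\le k$, holds exactly $2k+2$ attributes, and all others lie beyond $10k+8$. The row of $s$ is therefore $\lceil\pi(i_s)/(2k+2)\rceil$, and its diagonal determines its cell. This proves (E3) for every $\gamma\in[0,\varepsilon/6]$.

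For $\kappa t^2+\beta|t|$, multiply all distances by $\lambda>0$. The new value of any ordering is at least $\beta\lambda$ times the old value. The scaled configurations used for (E2) cost at most $\beta\lambda T+4\kappa\lambda^2m^2D^2$. When $\lambda$ is a sufficiently large power of $1/m$, threshold $\beta\lambda T$ and margin $\beta\lambda\varepsilon/6$ are valid, completing the proof.

LEMMA 6. In either case of Lemma 2, every placement problem is encoded by a tame instance with $m=\Theta(k^2)$ and $\gamma\ge m^{-O(1)}$.

PROOF. Put $N=48k^2$. Let $m$ be the least odd integer above $CN$, for a sufficiently large constant $C$. Let $\sigma$ be the sign of $F''(0)$. On $[0,N]$ we have

$$\tfrac12\le K'\le2,\qquad\sigma K''=\Theta(1/m),\qquad K^{(6)}=O(m^{-5}).\tag{6}$$

Also, $K(t)-|t|$ is twice continuously differentiable on $[-N,N]$, with second derivative $O(1/m)$.

Call a position in $\{0,\dots,N\}$ *free* if it is congruent to $1$ modulo $3$. We use $N+1$ *active* attributes:

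- one *marker* for each position that is not free, with $\alpha$ for $0$ and $\omega$ for $N$;
- four row attributes and four column attributes for each token, each four indexed by $t=0,1,2,3$;
- $8k^2$ fillers.

Let $i_s$ be row attribute $0$ of token $s$. Pairs involving an inactive attribute have coefficient zero.

We impose five conditions by arrangement costs $A_1,\dots,A_5$ with coefficients of magnitude $m^{O(1)}$. Given the preceding conditions, $A_j$ will be zero when condition $j$ holds and $\Omega(1/m)$ when it fails.

*Condition 1. The active attributes have consecutive ranks.* Let $A_1$ be the sum of $K(\pi(i)-\pi(j))$ over active pairs, less its value for consecutive ranks. This works because $K$ is nondecreasing in $|t|$ and $K(2)-K(1)\ge1/2$.

*Condition 2. The markers $\alpha$ and $\omega$ are the ends of this block.* Take $A_2=K(N)-K(\pi(\alpha)-\pi(\omega))$. The *position* of an active attribute is now $x_i=|\pi(i)-\pi(\alpha)|$.

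*Condition 3. Each marker is in its own position.* For the marker of $h$, $0<h<N$, with actual position $x$, include in $A_3$ the term

$$\sigma\left[\frac{K(x)-K(h)}{K'(h)}+\frac{K(N-x)-K(N-h)}{K'(N-h)}\right].$$

This uses its pairs with $\alpha$ and $\omega$. The term and its derivative vanish at $h$, so by (6) it is $\Omega((x-h)^2/m)$.

The other active attributes now occupy the free positions. We can charge any function of the position $x$ of such an attribute. To see this, for each free $y$ put

$$H_y(x)=\tfrac12\big[K(x-y+1)-3K(x-y-1)+2K(x-y-2)\big].$$

This uses the pairs with the markers of $y-1$, $y+1$ and $y+2$. With $|t|$ in place of $K$, it equals one at $x=y$ and zero at every other free position. The combination annihilates affine functions, so $K(t)-|t|$ contributes $O(1/m)$.

For $C$ large, the matrix $(H_y(x))$ on the free positions thus differs from the identity by a matrix with absolute row sums at most $1/2$. Every function $f$ on the free positions is therefore a combination of the $H_y$, with coefficients of magnitude at most $2\max|f|$.

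For a cell $(a,b)$ and $t=0,1,2,3$, define

$$\rho_t(a,b)=1+24k(a-1)+6kt+3(b-1),\qquad\chi_t(a,b)=24k^2+\rho_t(b,a).$$

These are distinct free positions, and every $\rho$ precedes every $\chi$.

*Condition 4. Each row attribute $t$ is at $\rho_t(u)$, and each column attribute $t$ at $\chi_t(u)$, for some cell $u$ of its token's list.* For now $u$ may depend on the attribute. Let $A_4$ charge one for each attribute in any other position.

*Condition 5. The eight attributes of a token use the same cell.* The difference

$$h=\chi_{t'}(a,b)-\rho_t(a,b)=24k^2+(24k-3)(b-a)+6k(t'-t)$$

is constant along the token's diagonal. Let $x<x'$ be the positions of its row attribute $t$ and column attribute $t'$. For every token and all $t,t'$, include in $A_5$ the term

$$\sigma\big[K(x'-x)-K(h)-K'(h)(x'-x-h)\big].$$

The linear part is a sum of functions of single positions, and so is available. By (6), the term vanishes when $x'-x=h$ and is $\Omega(1/m)$ otherwise. All sixteen terms of a token vanish exactly when its attributes use one cell.

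*Row and column pairs.* Let $(e_0,e_1,e_2,e_3)=(1,-3,3,-1)$. For a row pair whose row attributes have positions $x_t$ and $x'_t$, include in $A_6$ the term

$$-\sum_{t,t'}e_te_{t'}K(x_t-x'_{t'}).$$

Treat column pairs likewise, using column attributes. Under the five conditions, with $u=x_0-x'_0$ and $\ell=6k$, the term is the sixth difference

$$K(u-3\ell)-6K(u-2\ell)+15K(u-\ell)-20K(u)+15K(u+\ell)-6K(u+2\ell)+K(u+3\ell).$$

If the tokens share a row, then $|u|<3k$. The term equals $12\ell-20|u|+O(k^2/m)$, which is at least $11k$. If they do not, then $|u|>21k$, so all seven arguments have one sign. By (6) the term is then $O(k^6/m^5)=O(k^{-4})$. Columns behave identically. There are at most $k^4$ terms, so those of the second kind total $O(1)$ in absolute value.

Set $A=\sum_{j=1}^6M^{6-j}A_j$. Every $|A_j|$ is $m^{O(1)}$ on all orderings. So when $M$ is a sufficiently large power of $m$, the first failed condition forces $A\ge11k$. Round the coefficients of $A$ to multiples of $m^{-4}$, which changes its values by $o(1)$. For some constant $C_0$ we now have:

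- $A\ge-C_0$ on all orderings;
- every placement gives an ordering with $\pi(\alpha)=1$ and $A\le C_0$;
- if $A\le10k$, the five conditions hold and the tokens' cells form a placement.

When $\pi(\alpha)=1$, the cell of $s$ is read from $\pi(i_s)=1+\rho_0(a,b)$. Apply Lemma 2 and take $\gamma=\mu(C_0+1)$. This completes the proof.

THEOREM. Let $\varphi$ be a regular loss.

(a) If $\varphi$ is a multiple of $t^2$, every equally weighted instance has an exact formulation with at most $2^m+m^2$ states.

(b) Otherwise there is a constant $c>0$ with the following property. For infinitely many $m$, there are an equally weighted tame instance and a number $\tau\ge m^{-O(1)}$ such that every dynamic program with tolerance $\tau$ has at least $m^{cm}$ states. The same holds for $\varphi=t^2$ with weights in $[1-1/m,\,1+1/m]$. For $\varphi=|t|$ it also holds with $\tau=0$.

(c) In the cases of (b), suppose that $\varphi,\varphi',\varphi''$ can be evaluated at positive rationals in time polynomial in the input length and the number of digits requested. Then 3-colorability of a graph with $\nu$ nodes and maximum degree four reduces, in time $2^{O(\nu/\log\nu)}$, to comparing $\min W$ with a threshold on tame instances with $m=O(\nu/\log\nu)$.

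PROOF. (a) This is the known recursion, included for comparison. Take $\varphi=t^2$. Let $b_i$ be the sum of the distances from $i$ to its predecessors, less the sum to its successors. For $\sum z_i=0$, the objective of (P) is $\sum d_{ij}^2-2\sum b_iz_i+m\sum z_i^2$. Since $\sum b_i=0$,

$$V(\pi)=\sum_{i<j}d_{ij}^2-\frac1m\sum_i b_i^2.$$

Use one state for each decision and one for each nonempty set $S$ of attributes. A rule replaces $S$ by $S\setminus\{i\}$, omitted if empty, and the state "$i$ has rank $|S|$." Its cost $-b_i^2/m$ depends only on $i$ and $S$. Add $\sum d_{ij}^2$ to the rules of the full set.

(b) If $\varphi'''$ vanishes on $(0,\infty)$, then $\varphi=\kappa t^2+\beta|t|$ with $\kappa,\beta\ge0$. So Lemmas 5 and 6 cover all the stated cases. We finish with an exchange argument of the kind used by Jerrum and Snir, 1982, and Bova, et al., 2016.

There are a constant $h>0$ and arbitrarily large cubic graphs in which every set $X$ of at most half the nodes has at least $h|X|$ outgoing edges (Bollobás, 1988). Take such a graph, with $\nu$ nodes. Let the letter at a node consist of three bits, one for each of its edges. Require the two ends of an edge to agree on its bit. This constraint system has $2^{3\nu/2}$ solutions.

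By Lemma 4, one placement problem yields a set $\Sigma$ of at least $2^{3\nu/2-O(k^2)}$ solutions. Encode that problem, put $\tau=2\gamma$, and take any dynamic program with tolerance $\tau$.

For each $y\in\Sigma$, choose a placement and an ordering as in (E2). By (E1) the ordering is within $\tau$ of optimal. We may therefore choose a derivation of it that costs at most $T+3\gamma$.

Give the decision for $i_s$ a mass equal to the number of incidences in the cell of $s$, and give other decisions mass zero. The total is $3\nu$, and no decision has mass above $B\le\nu$. Descending through heavier children, we reach a subtree with mass in $(\nu,2\nu]$. Assign $y$ to the state at its root. Call the cells of the tokens $s$ with $i_s$ in this subtree *inside*, and the other cells *outside*.

Suppose $y$ and $y'$ are assigned to the same state. Exchanging their subtrees gives two new derivations. In particular, the two subtrees decide the same attributes. The new costs add to at most $2T+6\gamma$, and each is at least $T-3\gamma$. So each is at most $T+9\gamma$, and both new orderings have $V\le T+11\gamma$. Both give $\alpha$ rank one. By (E3), both yield placements.

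Placements fill the board, so $y$ and $y'$ have the same inside cells. Moreover, some solution agrees with $y$ on the inside incidences and with $y'$ on the outside incidences. Hence $y$ and $y'$ agree on every edge whose bit occurs in both an inside letter and an outside letter.

We count these edges. Let $X$ be the set of nodes with an inside incidence, and $Y$ the set with an outside incidence. Both have at least $\nu/3$ nodes. If $|X|\le5\nu/6$, at least $h\nu/6$ edges leave $X$, and each qualifies. Otherwise $|X\cap Y|\ge\nu/6$, so at least $\nu/4$ edges meet $X\cap Y$, and each qualifies.

Put $h'=\min(h/6,1/4)$. At most $2^{3\nu/2-h'\nu}$ solutions are assigned to one state. The number of states is therefore at least

$$2^{h'\nu-O(k^2)}=2^{\Omega(k^2\log k)}=m^{\Omega(m)}.$$

For $|t|$, Lemma 5 allows $\gamma=0$.

(c) Delete isolated nodes, apply Lemma 4 with $Q=3$, and encode each placement problem. The encodings take polynomial time. They need only function values, and solutions of the well conditioned linear system in Lemma 6, to inverse polynomial accuracy. If a placement exists, then $\min W\le T+\gamma$. Otherwise $\min W>T+11\gamma$. A rational threshold between these values decides the question, completing the proof.

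By (c), an algorithm of any kind that solves these instances in time $m^{o(m)}$ would 3-color such graphs in time $2^{o(\nu)}$. A single exponential algorithm would do so in time $2^{O(\nu/\log\nu)}$. The Exponential Time Hypothesis would exclude both, see Lemma 1 of Cygan, et al., 2017. However, algorithms that would refute that hypothesis have recently been reported, see Molter, 2026. We therefore state (c) only as a reduction. Part (b) does not depend on the hypothesis.

## 7. Conclusions

Among regular losses with equal weights, least squares is the only one for which the similarities problem always has an exact dynamic programming formulation of single exponential size. Even for least squares, the property is lost when the weights may differ from one by $1/m$. In the other cases, enumerating the orderings is optimal among such formulations, up to a constant factor in the exponent.

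The bound concerns programs that keep all nearly optimal orderings, or all optimal ones in the least absolute value case. It does not rule out a faster method of another kind for finding just one. The constant $c$ that we obtain is small, and we do not know whether $m^{(1-o(1))m}$ states can be necessary.
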